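# A Dimension-Free Cube Root Law for Sampled Economic Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to a logarithm, how accurately equilibrium prices of an Arrow–Debreu economy can be found from a random sample of its consumers when prices range over a bounded convex subset of a Hilbert space. Preferences are convex, compensated net trades are uniformly bounded, and the money cost of a unit of utility varies by at most a factor $\Lambda$. With high probability, $N$ sampled consumers then determine a price with equilibrium error $O((\log N/N)^{1/3})$, whatever the numbers of consumers and commodities. The exponent $1/3$ is optimal for every $\Lambda>1$, although the exponent $1/2$ is attained when there are no income effects ($\Lambda=1$). Under the same hypotheses a power rate holds in every superreflexive space, while reflexivity alone gives no uniform rate. For exchange economies with $n$ goods, at fixed accuracy and fixed $\Lambda$, a sample of size $O(\log n\log\log n)$ suffices and one of order $\log n$ is necessary.

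**Keywords** Economic equilibrium · Random economies · Income effects · Minimax rate · Ky Fan inequality · Fixed point

**Mathematics Subject Classifications (2020)** 91B50 · 49J40 · 90C15 · 62C20

## 1 Introduction

This paper concerns the inclusion

$$0\in\mathcal R(p)+\partial f_0(p),\qquad p\in\mathcal K\setminus\{0\}, \tag{1}$$

when almost all of its data are unknown. Here $\mathcal K$ is a cone of prices in a reflexive Banach space $X$, and commodity bundles lie in $X^*$. The set $-\mathcal R(p)$ is the per capita demand of $m$ consumers with budget functions $\phi_j$, and $f_0=\frac1m\sum_j\phi_j+\operatorname{ind}_{\mathcal K}$. This form of the Arrow–Debreu model is due to Naniewicz [13, 14], who studied its solvability with no restriction on the dimension of $X$. We ask whether a solution can be located, again in any dimension, after observing only $N$ of the consumers.

We assume that prices can be normalized: $\mathcal K=\mathbb R_+P$, where $P$ is a nonempty closed convex subset of the unit ball and $0\notin P$. Consumer $j$ has a convex consumption set $C_j\subset X^*$ and a quasi-concave utility $u_j:C_j\to\mathbb R$. The budget function $\phi_j$ is continuous, convex and positively homogeneous on $\mathcal K$. Define the indirect utility and the expenditure function by

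$$V_j(p)=\max\{u_j(x):x\in C_j,\ \langle p,x\rangle\le\phi_j(p)\},\qquad e_j(q,v)=\inf\{\langle q,x\rangle:x\in C_j,\ u_j(x)\ge v\},$$

where the maximum is assumed to exist. The compensation that the consumer requires when prices move from $p$ to $q$ is

$$h_j(p,q)=e_j(q,V_j(p))-\phi_j(q).$$

It is concave in $q$. We measure the error of a price $p\in P$ by

$$\Gamma(p)=\max_{q\in P}\frac1m\sum_{j=1}^m h_j(p,q). \tag{2}$$

This is the per capita subsidy the economy needs in order to give all consumers the utility they can afford at $p$. It vanishes at the solutions of (1); see Proposition 1.

The following hypotheses will be used. The first two are required for all $j$ and all $p,p',q,q'\in P$, with a constant $\Lambda\ge1$.

- $(H_1)$ $h_j(p,p)=0$ and $|h_j(p,q)-h_j(p,q')|\le\|q-q'\|$.
- $(H_2)$ $|h_j(p,q)-h_j(p',q)|\le|V_j(p)-V_j(p')|\le\Lambda\,|h_j(p,p')|$.
- $(H_3)$ There are $r\ge2$, $\rho\ge1$ and a continuous convex $R:P\to[0,\rho]$ such that, for each $\theta\in X^*$, the minimizer $p_\theta$ of $R-\langle\cdot,\theta\rangle$ on $P$ satisfies
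$$R(p)-\langle p,\theta\rangle\ge R(p_\theta)-\langle p_\theta,\theta\rangle+\tfrac1r\|p-p_\theta\|^r\qquad\forall p\in P.$$

Hypothesis $(H_1)$ expresses nonsatiation and boundedness of compensated net trades. Given $(H_1)$, hypothesis $(H_2)$ holds if a unit of utility always costs between $1/\Lambda$ and $1$ units of money. Thus $\Lambda$ limits income effects, and $\Lambda=1$ excludes them. No smoothness, strict convexity, monotonicity of demand or uniqueness of equilibrium is assumed.

Hypothesis $(H_3)$ concerns only the price set. In a Hilbert space it holds with $r=2$ and $\rho=1$, and in every superreflexive space it holds with some $r$ and $\rho$.

A *sampling rule* receives the characteristics $(C_j,u_j,\phi_j)$ of $N$ consumers, drawn independently and uniformly from the economy, and returns a price $\hat p\in P$. It may depend on $P$, $\Lambda$ and $N$, and it may be randomized. It knows nothing else about the economy.

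**Theorem 1** *Assume $(H_3)$ and let $N\ge2$. There is a sampling rule such that, in every economy satisfying $(H_1)$ and $(H_2)$,*

$$\Gamma(\hat p)\le C\Lambda\left(\frac{\rho\log(\Lambda N)}{N}\right)^{1/(r+1)}$$

*with probability at least $1-N^{-3}$. The constant $C$ is absolute. In a Hilbert space the bound is $C\Lambda(\log(\Lambda N)/N)^{1/3}$.*

For $\Lambda=1$ the problem is one of stochastic convex optimization, and the rate in Hilbert space is $N^{-1/2}$ (Remark 1). Our second theorem shows that arbitrarily small income effects change the exponent.

**Theorem 2** *For every $\Lambda>1$ there is $c_\Lambda>0$ with the following property. For each $N$ there is a polytope $P$ in the Euclidean unit ball of $\mathbb R^n$, with $n=O(N^{2/3})$, such that every sampling rule has*

$$\Gamma(\hat p)\ge c_\Lambda N^{-1/3}$$

*with probability at least $1/2$ in some economy satisfying $(H_1)$ and $(H_2)$. In this economy each consumer has a linear utility for a single good.*

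The worst-case error over Hilbert spaces is therefore known up to a factor $(\log N)^{1/3}$. We do not claim that the exponent is optimal in other spaces, or that the rule is computationally efficient.

As an application, consider exchange economies. Let $P$ be the unit simplex of $X=\ell_1^n$, $n\ge3$, and let $\phi_j(p)=\langle p,\omega_j\rangle$. Write $\mathbf 1=(1,\dots,1)$.

**Theorem 3** *(a) There is a sampling rule with the following property. In every such economy satisfying $(H_1)$ and $(H_2)$, with probability at least $1-N^{-3}$ there are bundles $x_j\in C_j$ for which*

$$u_j(x_j)\ge V_j(\hat p)\quad\forall j,\qquad \frac1m\sum_j(x_j-\omega_j)\le\varepsilon\mathbf 1,\qquad\frac1m\sum_j|\langle\hat p,x_j-\omega_j\rangle|\le\varepsilon,$$

*where $\varepsilon=C\Lambda(\log n\,\log(\Lambda N)/N)^{1/3}$ and $N\ge2$.*

*(b) If $n\ge4^N$, then every sampling rule has $\mathbb E\,\Gamma(\hat p)\ge1/4$ in some such economy with $\Lambda=1$.*

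Limit theorems for equilibria of random economies go back to Hildenbrand [7] and to Bhattacharya and Majumdar [3]; see [17] for a recent account. In that work the number $n$ of goods is fixed. Hsu et al. [10] obtain finite-sample bounds for quasi-linear buyers from uniform convergence over prices, and their sample sizes grow at least linearly in $n$. In our setting a covering of $P$ likewise gives an error of order $\sqrt{n/N}$, which says nothing when $n\ge N$.

Dimension-free bounds are classical for convex minimization [15, 20], and hence for $\Lambda=1$. We know of none for general economies with income effects, where $\mathcal R$ is not monotone. Barman and Echenique [2] use the approximate Carathéodory theorem for a different purpose, to bound the size of blocking coalitions. Failures of other large-economy theorems in the presence of many commodities are described in [1, 22].

Sections 3 and 4 prove Theorem 1, Sections 5 and 6 prove Theorem 2, and Section 7 proves Theorem 3. Borrowed techniques are credited where they are used.

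## 2 Preliminaries

The letter $C$ denotes absolute constants that may change from line to line. By $(H_1)$ and $(H_2)$,

$$|h_j|\le2,\qquad 0\le\Gamma\le2,\qquad |h_j(p,q)-h_j(p',q)|\le\Lambda\|p-p'\|. \tag{3}$$

The maximum in (2) is attained because $P$ is weakly compact. For an allocation $(x_j)$ write $\bar x=\frac1m\sum_jx_j$.

**Proposition 1** *Assume $(H_1)$ and let $p\in P$. Then*

$$\Gamma(p)=\inf\Big\{\max_{q\in P}\big[\langle q,\bar x\rangle-f_0(q)\big]:\ x_j\in C_j,\ u_j(x_j)\ge V_j(p)\Big\}. \tag{4}$$

*If an allocation in (4) has value at most $\varepsilon$, then $\frac1m\sum_j|\langle p,x_j\rangle-\phi_j(p)|\le\varepsilon$. The price $p$ solves (1) if and only if the infimum is zero and is attained.*

*Proof* The bracket is affine in the allocation, and concave and weakly upper semicontinuous in $q$. The minimax theorem [21] gives (4). Since $h_j(p,p)=0$, every allocation in (4) has $\langle p,x_j\rangle\ge\phi_j(p)$. Taking $q=p$ proves the second assertion.

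If $\varepsilon=0$, then each $x_j$ is an optimal bundle, and $\langle\cdot,\bar x\rangle\le f_0$ with equality at $p$. Thus $\bar x\in\partial f_0(p)$. Conversely, if a mean of optimal bundles lies in $\partial f_0(p)$, then homogeneity gives $\langle\cdot,\bar x\rangle\le f_0$, so its value in (4) is zero. □

The hypotheses can be checked on the primitives as follows. The index $j$ is omitted.

**Proposition 2** *Let $u$ be concave, $0\in C$ and $u(0)=0$. Suppose that:*

1. *$\phi$ is positive and $\frac12$-Lipschitz on $P$, and each infimum $e(q,V(p))$ is attained at a bundle of norm at most $\frac12$;*
2. *some $a\in X^*$ satisfies $\langle q,a\rangle=1$ on $P$, and $x+sa\in C$ and $u(x+sa)\ge u(x)+s$ for all $x\in C$, $s\ge0$;*
3. *$V\le\Lambda\phi$ on $P$.*

*Then $(H_1)$ and $(H_2)$ hold.*

*Proof* Condition 1 gives the Lipschitz bound. By condition 2, unspent money can always raise utility, so $h(p,p)=0$. Condition 2 also gives $V>0$ and $0\le e(q,v')-e(q,v)\le v'-v$ for values $v\le v'$ of $V$. This is the first inequality in $(H_2)$.

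Scaling a bundle towards $0$ shows that $e(p',v)/v$ is nondecreasing in $v>0$. Since $e(p',V(p'))=\phi(p')$, it follows that

$$|h(p,p')|=|e(p',V(p))-e(p',V(p'))|\ge\frac{\phi(p')}{V(p')}\,|V(p)-V(p')|.$$

Condition 3 completes the proof. □

*Remark 1* If $\Lambda=1$, then $(H_2)$ with $q=p'$ and the monotonicity of $e_j$ in $v$ give $h_j(p,p')=V_j(p)-V_j(p')$. So each $V_j$ is convex, and $\Gamma(p)$ is the excess of $\frac1m\sum_jV_j(p)$ over its minimum. In Hilbert space, stochastic subgradient descent gives $\mathbb E\,\Gamma(\hat p)=O(N^{-1/2})$ [15]. Even in this case, an arbitrary minimizer for the sample can have an error that does not tend to zero [6, 20]. A sampling rule therefore cannot simply return any equilibrium of the sample economy.

*Remark 2* In Hilbert space, $(H_3)$ holds with $R=\frac12\|\cdot\|^2$. On the simplex of $\ell_1^n$, $n\ge3$, Pinsker's inequality gives it with $R(p)=\log n+\sum_ip_i\log p_i$, $r=2$ and $\rho=\log n$. By [18], a superreflexive space has an equivalent norm $\|\cdot\|_0$ with

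$$\big\|\tfrac{p+q}2\big\|_0^r+\big\|\tfrac{p-q}2\big\|^r\le\tfrac12\big(\|p\|_0^r+\|q\|_0^r\big)$$

for some $r\ge2$. A multiple of $\|\cdot\|_0^r$ then satisfies $(H_3)$.

We shall use three further known results.

**Ky Fan inequality** [5]. Let $D$ be a compact convex set, and let $f:D\times D\to\mathbb R$ be continuous in its first variable, concave in its second, and zero on the diagonal. Then some $p\in D$ has $f(p,q)\le0$ for all $q\in D$.

**Bernstein inequality.** Write $\mathsf E_T$ for the mean over a finite list $T$. Let $S$ consist of $N$ members of $T$ drawn without replacement, and let $|f|\le4$ on $T$. For $x>0$, with probability at least $1-e^{-x}$,

$$\mathsf E_Tf-\mathsf E_Sf\le\sqrt{\frac{8x\,\mathsf E_T|f|}{N}}+\frac{6x}{N}. \tag{5}$$

Here the variance has been bounded by $4\mathsf E_T|f|$. The passage to sampling without replacement is [9, Theorem 4].

**Lasry–Lions regularization** [11]. Let $f$ be a Lipschitz function from a Hilbert space into $[-1,1]$, and let $\delta>0$. There is a function into $[-1,1]$, uniformly within $\delta$ of $f$, whose gradient is bounded and Lipschitz. Both constants depend only on $\delta$ and the Lipschitz constant of $f$.

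## 3 Finite Sets of Test Prices

In this section and the next, $(H_1)$–$(H_3)$ are assumed. The set $P$ need not have a finite net in norm. It does have small nets in a one-sided sense. The argument is the perceptron argument [16] in mirror descent form [15], used as a compression scheme in the sense of [12].

**Proposition 3** *To each finite family $\mathcal G$ of concave $1$-Lipschitz functions on $P$ and each $\gamma>0$ one can assign a set $Q_\gamma(\mathcal G)\subset P$ such that:*

1. *$Q_\gamma(\mathcal G)$ increases with $\mathcal G$;*
2. *$\log|Q_\gamma(\mathcal G)|\le r\rho\gamma^{-r}\log(|\mathcal G|+1)$;*
3. *for each $q\in P$, some $q'\in Q_\gamma(\mathcal G)$ has $g(q')\ge g(q)-\gamma$ for all $g\in\mathcal G$.*

*Proof* Every concave $1$-Lipschitz function $g$ on $P$ has an extension of the same kind to $X$. We may therefore fix, once and for all, a supergradient $\xi(g,p)$ of norm at most one at each $p\in P$. Given a word $g_1\dots g_s$ in the alphabet $\mathcal G$, put

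$$\theta_0=0,\qquad\theta_i=\theta_{i-1}+\gamma^{r-1}\xi(g_i,p_{\theta_{i-1}}).$$

Let $Q_\gamma(\mathcal G)$ consist of the points $p_{\theta_s}$ obtained from words of length $0\le s\le r\rho\gamma^{-r}$. Properties 1 and 2 are immediate.

Put $R^*(\theta)=\max_{p\in P}[\langle p,\theta\rangle-R(p)]$. We have $\max_{t\ge0}(\gamma^{r-1}t-t^r/r)=(1-\frac1r)\gamma^r$. Hence $(H_3)$ gives, for $\|\xi\|\le1$,

$$R^*(\theta+\gamma^{r-1}\xi)\le R^*(\theta)+\gamma^{r-1}\langle p_\theta,\xi\rangle+\big(1-\tfrac1r\big)\gamma^r.$$

Fix $q$. The quantity $R(q)+R^*(\theta)-\langle q,\theta\rangle$ is nonnegative, and it is at most $\rho$ when $\theta=0$. Starting from the empty word, append any $g\in\mathcal G$ with $g(p_\theta)<g(q)-\gamma$, where $\theta$ is the current vector. Such a $g$ has $\langle q-p_\theta,\xi(g,p_\theta)\rangle>\gamma$, so the quantity falls by more than $\gamma^r/r$. The process stops within $r\rho\gamma^{-r}$ steps, which proves property 3. □

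Fix $N$. For any consumer $t$, the range of $V_t$ has diameter at most $2\Lambda$ by $(H_2)$ and (3). Choose a set $P_t\subset P$ of at most $2\Lambda N+1$ points, depending only on the characteristics of $t$, such that every value of $V_t$ is within $1/N$ of a value taken on $P_t$.

For a finite list $T$ of consumers, put

$$Q_\gamma(T)=Q_\gamma\big(\{h_t(p,\cdot):t\in T,\ p\in P_t\}\big),\qquad\Gamma_T(p)=\max_{q\in P}\mathsf E_Th(p,q).$$

Let $\gamma\ge1/N$. By Proposition 3 and the first inequality in $(H_2)$, each $q\in P$ has a companion $q^\gamma\in Q_\gamma(T)$ with

$$h_t(p,q^\gamma)\ge h_t(p,q)-3\gamma\qquad\forall t\in T,\ p\in P. \tag{6}$$

The next proposition is the main step towards Theorem 1. Near an equilibrium, the one-sided estimate (6) becomes two-sided in the mean. Economically, a change of prices away from an equilibrium cannot require positive average compensation. So if it helps nobody much, it also changes the welfare of most consumers very little.

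**Proposition 4** *Let $\gamma\ge1/N$.*

*(a) If $\Gamma_T(p)\le3\gamma$ and $q$ maximizes $\mathsf E_Th(p,\cdot)$, then*

$$\mathsf E_T|h(p,q)-h(p^\gamma,q^\gamma)|\le15\Lambda\gamma,\qquad\Gamma_T(p^\gamma)\le12\Lambda\gamma.$$

*(b) The minimum of $\Gamma_T$ over $Q_\gamma(T)$ is at most $12\Lambda\gamma$.*

*Proof* If $f\ge-3\gamma$ on $T$, then $\mathsf E_T|f|\le\mathsf E_Tf+6\gamma$.

First take $f=h(p,p^\gamma)$. It is at least $-3\gamma$ by (6) and $h(p,p)=0$, and its mean is at most $\Gamma_T(p)\le3\gamma$. Thus $\mathsf E_T|h(p,p^\gamma)|\le9\gamma$, and $(H_2)$ gives

$$\mathsf E_T\sup_{q'\in P}|h(p,q')-h(p^\gamma,q')|\le9\Lambda\gamma. \tag{7}$$

In particular $\Gamma_T(p^\gamma)\le12\Lambda\gamma$.

Next take $f=h(p,q^\gamma)-h(p,q)$. It is at least $-3\gamma$ by (6), and its mean is nonpositive by the choice of $q$. Thus $\mathsf E_T|f|\le6\gamma$. Together with (7) this proves (a).

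For (b), apply the Ky Fan inequality to $\mathsf E_Th$ on the polytope $\operatorname{conv}Q_\gamma(T)$; continuity follows from (3). We obtain $p$ with $\mathsf E_Th(p,q)\le0$ for all $q\in Q_\gamma(T)$. Then $\Gamma_T(p)\le3\gamma$ by (6), and (a) applies. □

## 4 Sampling Results

Put $A=r\rho\log(4\Lambda N^3)$. For a list $T$ with at most $N^2$ members, Proposition 3 gives

$$\log|Q_\gamma(T)|\le A\gamma^{-r}. \tag{8}$$

Assume for now that $N\ge16$ and $A\le N$. Let $\varepsilon=2^{-I}$, where $I\ge0$ is the largest integer for which

$$\varepsilon^{r+1}\ge A/N. \tag{9}$$

Then $\varepsilon\ge1/N$. The sampling rule is as follows.

> Given the sample $S$, return a minimizer $\hat p$ of $\Gamma_S$ over the finite set $Q_\varepsilon(S)$.

We analyze it by chaining. The use of Bernstein's inequality for functions that are small in the mean resembles the argument of Carmon, Livni and Yehudayoff [4] for convex minimization in finite dimension.

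**Proposition 5** *Let $T$ be a list of $N^2$ consumers, and let $S$ consist of $N$ of them drawn without replacement. With probability at least $1-3e^{-A}$,*

$$\Gamma_T(p)\le2\Gamma_S(p)+C\Lambda\varepsilon\qquad\forall p\in Q_\varepsilon(T).$$

*Proof* For each $p\in Q_\varepsilon(T)$ fix a maximizer $q$ of $\mathsf E_Th(p,\cdot)$, and put $H_p(t)=h_t(p,q)$. Then

$$\Gamma_T(p)-\Gamma_S(p)\le\mathsf E_TH_p-\mathsf E_SH_p. \tag{10}$$

Let $\gamma_i=2^{-i}$, and let $i(p)$ be the largest $i\le I$ with $\Gamma_T(p)\le3\gamma_i$. It exists because $\Gamma_T\le2$, and

$$\gamma_{i(p)}\le\max\{\varepsilon,\Gamma_T(p)\}. \tag{11}$$

For $0\le i\le i(p)$ put $H_p^i=h(p^{\gamma_i},q^{\gamma_i})$, and put $H_p^{-1}=0$. Then

$$H_p=\sum_{i=0}^{i(p)}\big(H_p^i-H_p^{i-1}\big)+\big(H_p-H_p^{i(p)}\big). \tag{12}$$

None of these functions depends on $S$, and every term in (12) is bounded by $4$.

By Proposition 4, the $i$-th increment has mean absolute value at most $45\Lambda\gamma_i$ on $T$. It is determined by two points of $Q_{\gamma_i}(T)$ and at most two points of $Q_{2\gamma_i}(T)$. By (8), at most $\exp(3A\gamma_i^{-r})$ such increments occur as $p$ varies. Apply (5) to each of them with $x=4A\gamma_i^{-r}$. By (9) we have $x/N\le4\varepsilon(\varepsilon/\gamma_i)^r$. So, outside an event of probability at most $\sum_i\exp(-A\gamma_i^{-r})\le2e^{-A}$, every $i$-th increment $f$ satisfies

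$$\mathsf E_Tf-\mathsf E_Sf\le C\sqrt\Lambda\,\varepsilon\,(\varepsilon/\gamma_i)^{(r-1)/2}.$$

Since $r\ge2$, these bounds sum over $i\le I$ to at most $C\sqrt\Lambda\,\varepsilon$.

The last term in (12) has mean absolute value at most $15\Lambda\gamma_{i(p)}$, and there are at most $\exp(A\varepsilon^{-r})$ such terms. Apply (5) with $x=4A\varepsilon^{-r}$, so that $x/N\le4\varepsilon$. Outside an event of probability at most $e^{-A}$, each of them contributes at most $C\sqrt{\Lambda\varepsilon\gamma_{i(p)}}+C\varepsilon$.

Combining these estimates with (10) and (11), we get

$$\Gamma_T(p)\le\Gamma_S(p)+C\sqrt\Lambda\,\varepsilon+C\sqrt{\Lambda\varepsilon\,\Gamma_T(p)}.$$

The last term is at most $\frac12\Gamma_T(p)+C\Lambda\varepsilon$, and the result follows. □

*Proof of Theorem 1* For $N\ge2$ we have $A\le5r\rho\log(\Lambda N)$, and $(5r)^{1/(r+1)}$ is bounded. Since $\Gamma\le2$, the theorem is trivial if $N<16$ or $A>N$. Otherwise it suffices to show that $\Gamma(\hat p)\le C\Lambda\varepsilon$ with the stated probability.

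Extend the sample $S$ by an independent sample $S'$ of size $N^2-N$, and call the combined list $T$. Given $T$ as a multiset, $S$ is a sample from it without replacement. Also $\hat p\in Q_\varepsilon(S)\subset Q_\varepsilon(T)$, and $\Gamma_S(\hat p)\le12\Lambda\varepsilon$ by Proposition 4(b). Proposition 5 gives $\Gamma_T(\hat p)\le C\Lambda\varepsilon$ with probability at least $1-3e^{-A}$.

Let $q^*$ attain the maximum in (2) for $\hat p$. The pair $(\hat p,q^*)$ is independent of $S'$. By Hoeffding's inequality [9],

$$\mathsf E_{S'}h(\hat p,q^*)\ge\Gamma(\hat p)-\varepsilon$$

outside an event of probability at most $\exp(-|S'|\varepsilon^2/8)\le\exp(-N\varepsilon^2)\le e^{-A}$. Moreover,

$$\Gamma_T(\hat p)\ge\mathsf E_Th(\hat p,q^*)\ge\mathsf E_{S'}h(\hat p,q^*)-4/N.$$

Hence $\Gamma(\hat p)\le C\Lambda\varepsilon$ with probability at least $1-4e^{-A}\ge1-N^{-3}$. □

## 5 Fixed Point Problem with a Hidden Solution

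The idea behind Theorem 2 is as follows. An economy with about $k^2$ goods can encode a path with $\exp(ck^2)$ links, so that every price with error much smaller than $1/k$ reveals the end of the path. Each consumer carries only a fraction $1/k$ of the links. Unless $N/k$ is of order $k^2$, the sample misses many links and cannot tell which of the observed pieces comes last.

Put $\sigma=1/100$ and $\eta=\sigma/16$. Let $k$ be a large integer, $d=k^2$ and $L=\lfloor\exp(\eta^2d/9)\rfloor$. On $\mathbb R^d$ we use the normalized inner product $(w,w')=\frac1d\sum_iw_iw_i'$, with norm $|w|$.

Consider the directed graph with vertex set $\mathcal V=\{a_{i,j},a'_{i,j}:1\le i,j\le L\}$ and arcs

$$a_{i,j}\to a_{i,j+1},\qquad a_{i,j}\to a'_{i,j},\qquad a'_{i,j}\to a'_{i-1,j},\qquad a'_{1,j}\to a_{j,1},$$

whenever the indices are in range. Every vertex meets at most three arcs. Distances are taken in the underlying undirected graph. The *link* $[i,j]$ is the path

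$$a_{i,1}\to\dots\to a_{i,j}\to a'_{i,j}\to\dots\to a'_{1,j}\to a_{j,1}.$$

An *order* is a permutation $\pi$ of $\{1,\dots,L\}$ with $\pi(1)=1$. Its links are $[\pi(i),\pi(i+1)]$ for $1\le i<L$. They have no arcs in common, and together they form a simple path from $a_{1,1}$ to $\operatorname{end}(\pi)=a_{\pi(L),1}$. Let $E_\pi$ be the set of arcs of this path, and let $\delta_v$ denote the unit vectors of $\mathbb R^{\mathcal V}$.

The following map is a variant of the one of Hirsch, Papadimitriou and Vavasis [8].

**Proposition 6** *For each order $\pi$ there is a map $\Phi_\pi$ from $\mathbb R^{\mathcal V}$ into its unit simplex with the following properties.*

*(a) $\Phi_\pi$ is Lipschitz from $\ell_\infty$ to $\ell_1$ with an absolute constant.*

*(b) If $\|\Phi_\pi(x)-x\|_\infty\le2\eta$, then $\|x-\delta_{\operatorname{end}(\pi)}\|_\infty\le2\eta$.*

*(c) If $\Phi_\pi(x)\ne\Phi_{\pi'}(x)$, then there are adjacent vertices $v,v'$ such that $x_v>\frac12-\sigma$ and all coordinates except those at $v,v'$ are below $\sigma$. Moreover, some arc whose tail is within distance $2$ of $v$ belongs to exactly one of $E_\pi$ and $E_{\pi'}$.*

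*Proof* Let $v_0,\dots,v_\ell$ be the vertices of the path. Let $\zeta:\mathbb R\to\mathbb R^{\mathcal V}$ interpolate the points $\zeta(i)=\delta_{v_i}$ linearly and be constant on $(-\infty,0]$ and on $[\ell,\infty)$. By inspecting one segment, or two consecutive segments, we see that

$$\|\zeta(s)-\zeta(s')\|_\infty\ge\tfrac12|s-s'|\qquad\text{if }s,s'\in[0,\ell],\ |s-s'|\le1. \tag{13}$$

Let $D(x)$ be the $\ell_\infty$ distance from $x$ to this curve. Where $D(x)<2\sigma$, define

$$s(x)=\frac{\sum_ii\,(x_{v_i}-2\sigma)_+}{\sum_i(x_{v_i}-2\sigma)_+}.$$

Suppose that $\|x-\zeta(i+\vartheta)\|_\infty<2\sigma$, with $0\le i<\ell$ and $\vartheta\in[0,1]$. Only the weights with indices $i$ and $i+1$ can be nonzero. They lie in $[1-\vartheta-4\sigma,\,1-\vartheta]$ and $[\vartheta-4\sigma,\,\vartheta]$, respectively. Hence $s$ is locally Lipschitz with an absolute constant, and $|s(x)-i-\vartheta|\le4\sigma/(1-8\sigma)\le5\sigma$. It follows that

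$$\|x-\zeta(s(x))\|_\infty\le7\sigma. \tag{14}$$

With $\tau=D(x)/\sigma$, put

$$\Phi_\pi(x)=\begin{cases}\zeta(s(x)+1-4\tau),&\tau\le\frac12,\\ (2-2\tau)\,\zeta(s(x)-1)+(2\tau-1)\,\zeta(0),&\frac12\le\tau\le1,\\ \zeta(0),&\tau\ge1.\end{cases}$$

This map is locally Lipschitz from $\ell_\infty$ to $\ell_1$ with an absolute constant on the whole space. This proves (a).

Let $\|\Phi_\pi(x)-x\|_\infty\le2\eta=\sigma/8$. If $\tau\le1$, then (14) gives

$$\|\Phi_\pi(x)-\zeta(s(x))\|_\infty<\tfrac14. \tag{15}$$

Suppose that $\frac12\le\tau\le1$ and $s(x)\ge1$. Write $s(x)=i+\vartheta$ with $1\le i<\ell$ and $\vartheta\in[0,1]$. The vector $\Phi_\pi(x)$ is at most $\vartheta$ at $v_i$ and is zero at $v_{i+1}$. Its distance from $\zeta(s(x))$ is therefore at least $\max\{1-2\vartheta,\vartheta\}\ge\frac13$, contrary to (15).

In every remaining case $\Phi_\pi(x)$ lies on the curve, and so $\tau\le\frac18$. Thus $\Phi_\pi(x)=\zeta(s(x)+\alpha)$ with $\alpha\in[\frac12,1]$. By (13) and (15) we must have $s(x)+\alpha>\ell$. Then $\Phi_\pi(x)=\delta_{v_\ell}$, which proves (b).

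For (c), note that $\zeta(0)$ is the same for all orders. We may therefore assume that $D(x)<\sigma$ for the order $\pi$. A nearest point of its curve lies on a segment $[\delta_v,\delta_{v'}]$ and has $v$-coordinate at least $\frac12$. This gives the assertions about the coordinates of $x$.

Suppose that $E_\pi$ and $E_{\pi'}$ agree on all arcs with tail within distance $2$ of $v$. Then $v$ occurs on the two paths at some positions $i$ and $i'$, and the two curves satisfy $\zeta(i+\alpha)=\zeta'(i'+\alpha)$ for $|\alpha|\le2$. Any point of either curve within $\sigma$ of $x$ has positive $v$-coordinate, so it belongs to this common piece. Hence $D(x)$ is the same for both orders, and $s(x)-i=s'(x)-i'\in[-1,1]$. The defining formula now gives $\Phi_\pi(x)=\Phi_{\pi'}(x)$, a contradiction. □

We next move to dimension $d$, and arrange that the order enters only through a bounded number of convex functions. The use of a code to obtain Euclidean estimates follows Rubinstein [19]. Convex functions supported near the words of a code were used by Feldman [6]. The space $\mathbb R^d\times\mathbb R^K$ carries the Hilbert norm $(|w|^2+\|b\|_2^2)^{1/2}$.

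**Proposition 7** *There are absolute constants $K$ and $B$ such that, for all large $k$, the following objects exist:*

1. *for each set $E$ of arcs, a map $\beta_E:[-1,1]^d\to[0,1]^K$ with convex $1$-Lipschitz components, such that $\beta_{E\cup E'}=\beta_E+\beta_{E'}$ for disjoint $E,E'$;*
2. *a map $\Psi:\mathbb R^d\times\mathbb R^K\to[-1,1]^d$, each of whose components has a $B$-Lipschitz gradient of norm at most $B$;*
3. *a map $\operatorname{dec}:[-1,1]^d\to\mathcal V$.*

*For every order $\pi$ and every $w\in[-1,1]^d$, they satisfy*

$$|\Psi(w,\beta_{E_\pi}(w))-w|\le\eta/2\quad\Longrightarrow\quad\operatorname{dec}(w)=\operatorname{end}(\pi). \tag{16}$$

*Proof* Two independent random sign vectors have inner product larger than $\eta$ in absolute value with probability at most $2\exp(-\eta^2d/2)$. For large $k$ we have $|\mathcal V|=2L^2\le\exp(\eta^2d/4)$. So there are $\xi_v\in\{-1,1\}^d$, $v\in\mathcal V$, with $|(\xi_v,\xi_{v'})|\le\eta$ for $v\ne v'$. Define

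$$x(w)=\big((w,\xi_v)\big)_{v\in\mathcal V},\qquad\Psi_\pi(w)=\sum_v\Phi_\pi(x(w))_v\,\xi_v.$$

Let $\operatorname{dec}(w)$ be a vertex at which $x(w)$ is largest. By Proposition 6(a), the components of $\Psi_\pi$ are $C$-Lipschitz, and they take values in $[-1,1]$. Also $\|x(\Psi_\pi(w))-\Phi_\pi(x(w))\|_\infty\le\eta$. Proposition 6(b) therefore gives

$$|\Psi_\pi(w)-w|\le\eta\quad\Longrightarrow\quad\operatorname{dec}(w)=\operatorname{end}(\pi). \tag{17}$$

Put $\chi_v(w)=\frac1{16}\big((w,\xi_v)-\frac14\big)_+$. Suppose that $s\ge1$ of these functions are positive at a point of the cube. The sum of the corresponding vectors $\xi_v$ then has norm greater than $s/4$ and at most $\sqrt{s+s^2\eta}$, which forces $s\le16$. Hence every sum of distinct functions $\chi_v$ is convex and $1$-Lipschitz on the cube, with values in $[0,1]$.

Colour the arcs so that distinct arcs whose tails are within distance $5$ have different colours. Since degrees are bounded, an absolute number $K$ of colours suffices. For a colour $l$ define

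$$\beta_{E,l}=\sum_{\substack{\mathsf a\in E\\ \mathsf a\text{ has colour }l}}\ \ \sum_{v:\ \operatorname{dist}(v,\operatorname{tail}\mathsf a)\le2}\chi_v.$$

No vertex occurs twice in this sum, so property 1 holds.

Suppose that $\Psi_\pi(w)\ne\Psi_{\pi'}(w)$. Take $v$, $v'$ and the arc given by Proposition 6(c), and let $l$ be the colour of that arc. Only $\chi_v$ and $\chi_{v'}$ can be positive at $w$. Every other arc of colour $l$ has its tail at distance at least $3$ from both $v$ and $v'$. Therefore

$$|\beta_{E_\pi,l}(w)-\beta_{E_{\pi'},l}(w)|\ge\chi_v(w)\ge\tfrac1{70}.$$

Consequently, for all $w$, $\pi$ and $\pi'$,

$$\|\Psi_\pi(w)-\Psi_{\pi'}(w)\|_\infty\le140\,\|\beta_{E_\pi}(w)-\beta_{E_{\pi'}}(w)\|_2.$$

Since $\Psi_{\pi'}$ and $\beta_{E_{\pi'}}$ are Lipschitz, it follows that

$$\|\Psi_\pi(w)-\Psi_{\pi'}(w')\|_\infty\le C\big(|w-w'|+\|\beta_{E_\pi}(w)-\beta_{E_{\pi'}}(w')\|_2\big).$$

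Thus $(w,\beta_{E_\pi}(w))\mapsto\Psi_\pi(w)$ is a single well-defined map on the union of these graphs over all orders, and its components are $C$-Lipschitz. Extend each component to the whole space with the same Lipschitz constant and truncate it to $[-1,1]$. Then apply the Lasry–Lions regularization with error $\eta/2$. The resulting map $\Psi$ has property 2, and (16) follows from (17). □

A *random excerpt* of $\pi$ is a set $J$ of its links, in which each link is included independently with probability $1/k$.

**Proposition 8** *There is an absolute constant $k_0$ such that the following holds for $k=\lceil k_0N^{1/3}\rceil$. If $\pi$ is a uniformly random order, then no procedure identifies $\operatorname{end}(\pi)$ from $N$ independent random excerpts with probability greater than $1/2$.*

*Proof* The likelihood of $J_1,\dots,J_N$ is

$$\prod_{s=1}^Nk^{-|J_s|}(1-1/k)^{L-1-|J_s|}$$

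if all the observed links belong to $\pi$, and zero otherwise. The conditional law of $\pi$ is therefore uniform on the orders containing the observed links.

Let $U$ be the number of links of $\pi$ that are not observed. The observed links divide $\{1,\dots,L\}$ into $U+1$ chains. The chain starting at $1$ comes first, and all arrangements of the other chains are equally likely. If $U\ge4$, any guess is therefore correct with conditional probability at most $1/4$.

The variable $U$ is binomial. For large $k_0$ its mean satisfies

$$(L-1)(1-1/k)^N\ge(L-1)e^{-2N/k}\ge(L-1)\exp(-\eta^2k^2/10).$$

The right side tends to infinity with $k$. By Chebyshev's inequality, $U\ge4$ with probability at least $3/4$ once $k_0$ is large enough. □

## 6 Case $\Lambda>1$

*Proof of Theorem 2* Take $k$ from Proposition 8, with $k_0$ large enough for Proposition 7. We shall choose a constant $c\in(0,\frac12]$ depending only on $\Lambda$, and then constants $\kappa,\lambda\in(0,1)$ depending only on $c$.

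*Step 1: Prices.* Let $z=(w,y,b)$ range over $[-1,1]^d\times[-1,1]^d\times[-1,1]^K$, with $\|z\|^2=|w|^2+|y|^2+\|b\|_2^2$. To each coordinate $\iota$ of $z$ attach two goods $(\iota,\pm)$, with prices

$$p_{\iota,\pm}(z)=\nu\mu_\iota(1\pm cz_\iota),\qquad\nu=\frac1{2\sqrt{K+2}}.$$

Here $\mu_\iota=1/k$ for the coordinates of $w$ and $y$, and $\mu_\iota=1$ for those of $b$. There are $n=4k^2+2K=O(N^{2/3})$ goods.

Let $P$ be the set of all vectors $p(z)$. It is a polytope in the Euclidean unit ball, and

$$\|p(z)-p(z')\|_2=\sqrt2\,\nu c\,\|z-z'\|. \tag{18}$$

We identify $p(z)$ with $z$. The set $P$ lies in a hyperplane that misses the origin. So every continuous convex function of $z$ extends to a continuous, convex, positively homogeneous function on $\mathcal K=\mathbb R_+P$.

*Step 2: Consumers.* Every consumption set is $\mathbb R^n_+$. A buyer of the good $(\iota,\pm)$ has utility $u(x)=(1+c)\nu\mu_\iota x_{\iota,\pm}$. If the budget function is $\phi>0$, then

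$$e(z',v)=v\,\frac{1\pm cz'_\iota}{1+c}\quad(v\ge0),\qquad h(z,z')=\phi(z)\,\frac{1\pm cz'_\iota}{1\pm cz_\iota}-\phi(z'). \tag{19}$$

Thus $h(z,z)=0$, and $(H_2)$ holds as soon as $(1+c)/(1-c)\le\Lambda$.

Fix an order $\pi$. The economy $\mathcal E_\pi$ has three classes of equal size. Within each class the index ($i\le d$ or $l\le K$) and the sign are uniformly distributed. In class II, $J$ is an independent random excerpt of $\pi$, and $E(J)$ is the set of arcs of its links.

| Class | Good bought | Budget function |
|---|---|---|
| I | $(w_i,\pm)$ | $\frac\lambda k(1\pm cy_i)$ |
| II | $(b_l,+)$ | $\lambda\kappa\big(\frac1k+2c\,\beta_{E(J),l}(w)\big)$ |
| II | $(b_l,-)$ | $\frac{\lambda\kappa}k$ |
| III | $(y_i,\pm)$ | $\frac{\lambda\kappa^2}k\,G(w,b)\big(1\pm c\Psi_i(w,b)\big)$ |

Here $G(w,b)=1+|w|^2+\|b\|_2^2$. All frequencies are rational, so they are realized by a finite population.

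All budgets are positive, and those of classes I and II are convex. On the range of $(w,b)$, the gradient of $G\Psi_i$ is Lipschitz with an absolute constant, while the Hessian of $G$ is twice the identity. So the budgets of class III are also convex when $c$ is small.

Every budget is $C\lambda$-Lipschitz with respect to $\|z\|$, and the budget of a buyer of $(\iota,\pm)$ is at most $C\lambda\mu_\iota$. Since $\mu_\iota|z_\iota|\le\|z\|$, formula (19) shows that $h(z,\cdot)$ is $C\lambda$-Lipschitz. By (18), hypothesis $(H_1)$ holds when $\lambda$ is a sufficiently small multiple of $c$.

*Step 3: A price with small error reveals the end of the path.* Consider one buyer of each of the goods $(\iota,+)$ and $(\iota,-)$, with budgets $M(z)(1\pm cF(z))$. By (19), the mean of their two functions $h(z,z')$ is

$$M(z)-M(z')+\frac{c^2M(z)}{1-c^2z_\iota^2}\,\big(F(z)-z_\iota\big)\big(z'_\iota-z_\iota\big). \tag{20}$$

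Write $\beta=\beta_{E_\pi}(w)$. Formula (19) is linear in $\phi$, and the mean of $\beta_{E(J)}(w)$ over $J$ is $\beta/k$ by additivity. Hence (20) applies to the three classes with

$$\begin{aligned}
&\text{I:}&M&=\tfrac\lambda k,&F&=y_i,\\
&\text{II:}&M&=\tfrac{\lambda\kappa}k(1+c\beta_l),&F&=\tilde\beta_l:=\beta_l/(1+c\beta_l),\\
&\text{III:}&M&=\tfrac{\lambda\kappa^2}k\,G(w,b),&F&=\Psi_i(w,b).
\end{aligned}$$

In (2), test the three points $z'=(y,y,b)$, $z'=(w,y,\tilde\beta)$ and $z'=(w,\Psi(w,b),b)$. They give, respectively,

$$\left.\begin{aligned}
\tfrac{3k}\lambda\,\Gamma(z)&\ge c^2|y-w|^2-\kappa-\kappa^2,\\
\tfrac{3k}\lambda\,\Gamma(z)&\ge\tfrac{\kappa c^2}K\|\tilde\beta-b\|_2^2-K\kappa^2,\\
\tfrac{3k}\lambda\,\Gamma(z)&\ge\kappa^2c^2|\Psi(w,b)-y|^2.
\end{aligned}\ \right\} \tag{21}$$

The negative terms bound the contributions of $M(z)-M(z')$. There is none in the last line because no $M$ depends on $y$.

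Suppose that $\Gamma(z)\le\lambda\kappa^3/(3k)$. By (21), each of $|y-w|$, $\|\tilde\beta-b\|_2$ and $|\Psi(w,b)-y|$ is at most $C\sqrt\kappa/c$. Also $\|\beta-\tilde\beta\|_2\le c\sqrt K$. Therefore

$$|\Psi(w,\beta)-w|\le B\|\beta-b\|_2+|\Psi(w,b)-y|+|y-w|\le Bc\sqrt K+C\sqrt\kappa/c.$$

Choose $c$ to satisfy the requirements of Step 2 and $Bc\sqrt K\le\eta/4$. Then choose $\kappa$ so that the last term is at most $\eta/4$. By (16),

$$\Gamma(z)\le\frac{\lambda\kappa^3}{3k}\quad\Longrightarrow\quad\operatorname{dec}(w)=\operatorname{end}(\pi). \tag{22}$$

*Step 4: Conclusion.* A sample of $N$ consumers from $\mathcal E_\pi$ can be generated from $N$ independent random excerpts of $\pi$, with no other knowledge of $\pi$. Apply any sampling rule to it, and apply $\operatorname{dec}$ to the $w$-coordinates of the resulting price. By Proposition 8, there is an order $\pi$ for which this fails to give $\operatorname{end}(\pi)$ with probability at least $1/2$. On that event, (22) gives

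$$\Gamma(\hat p)>\frac{\lambda\kappa^3}{3k}\ge c_\Lambda N^{-1/3}.\qquad\square$$

*Remark 3* Theorem 2 also holds with linear budget functions and concave utilities, by the usual device of absorbing production into preferences. Replace each consumer above by one with budget function zero, whose bundles are net trades and whose utility is

$$\tilde u(x)=\min_{q\in P}\frac{\langle q,x\rangle+\phi(q)}{e(q,1)}$$

on the set where this is nonnegative. The set $P$ lies in a hyperplane missing the origin, so affine functions on $P$ are restrictions of linear ones. The concave function $e(\cdot,v)-\phi$ is therefore the infimum of its linear majorants. Hence $\tilde e(q,v)=e(q,v)-\phi(q)$, and $V$ and $h$ are unchanged.

## 7 Exchange Economies

*Proof of Theorem 3* (a) By Remark 2, Theorem 1 applies with $r=2$ and $\rho=\log n$. On the simplex, the maximum in (4) is the largest coordinate of $\frac1m\sum_j(x_j-\omega_j)$. Proposition 1 gives the required allocation after the constant is enlarged.

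(b) Label the goods with words in $\{0,1\}^{2N}$, using every word at least once. Choose a word $\varsigma$ uniformly at random. There are $m=2N$ consumers, each with consumption set $\mathbb R^n_+$ and utility $\min_ix_i$. Consumer $j$ owns two units of every good whose label differs from $\varsigma$ in position $j$, and one unit of every other good. Then

$$V_j(p)=\langle p,\omega_j\rangle,\qquad h_j(p,q)=\langle p-q,\omega_j-\mathbf 1\rangle,$$

so $(H_1)$ and $(H_2)$ hold with $\Lambda=1$. Taking $q$ concentrated on a good labelled $\varsigma$, we find

$$\Gamma(p)=\frac1m\sum_j\langle p,\omega_j-\mathbf 1\rangle.$$

Every term is nonnegative, and at least half of the consumers are not sampled. For each of these, $\varsigma_j$ is independent of the sample, so the corresponding term at $\hat p$ has conditional expectation $1/2$. Hence $\mathbb E\,\Gamma(\hat p)\ge1/4$ on average over $\varsigma$, and therefore for some $\varsigma$. □

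*Remark 4* The reflexive space $\big(\bigoplus_n\ell_1^n\big)_{\ell_2}$ contains all these simplices isometrically. In that space, Theorem 3(b) excludes any error bound that is uniform in $P$ and tends to zero with $N$. Reflexivity, which is the setting of the existence theory in [14], therefore cannot replace $(H_3)$ in Theorem 1.
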